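# Low-Rank Dynamic Mode Decomposition Yields Nonlinear State-Space Models for Stationary Finite-Valued Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper presents realization theorems that connect nonlinear subspace identification (SID) with dynamic mode decomposition (DMD) for any stationary process with $m<\infty$ output values and known window probabilities. DMD with a complete dictionary of delay observables is a rank-$n$ regression of a future window on a past window, whereas SID needs a state that is updated recursively. We prove that the former yields the latter. For the logarithmic loss and windows of equal length, every stochastic regression matrix of rank $n$ gives an explicit time-invariant nonlinear model. Its state has dimension at most $n-1$, and its excess log-loss per step is at most twice the excess loss of the regression. For the squared loss, the first discarded singular value controls the error. If it is at most $\sigma\le1$ for all window lengths, a model with $O(n\log(2n/\delta))$ bits of state has excess log-loss at most $2\sqrt{2mn}\,\sigma\log(13/\sigma)+2\delta$. Neither result assumes mixing, a singular value gap, or a true model of finite order. A synthetic video shows that a recursive state can need $\Omega(n/\log^3n)$ bits even when $\log_2 n$ bits summarize the past almost perfectly.

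*Keywords:* system identification, subspace methods, dynamic mode decomposition, stochastic realization

## 1 Introduction

This paper asks whether a low-rank regression between past and future outputs can be turned into a recursive state-space model when the outputs form an arbitrary stationary process on a finite set.

Subspace identification (SID) compresses past outputs into a state and then fits an update law for that state [2,16,23]. For linear models, Hankel-norm theory converts discarded singular values into error bounds [1,8,9]. For nonlinear and non-Gaussian processes, the exact theory is also classical. The matrix of joint probabilities of pasts and futures has rank at most $n$ if and only if the process has an $n$-dimensional linear representation [10,12]. Spectral learning builds on this fact, with guarantees that assume exact rank and depend on the smallest retained singular value [11]. When the rank is only approximate, truncation can cause arbitrarily large errors [14]. Known bounds for approximate states concern a weighted squared loss [13], require a mixing rate [4], or treat one-letter alphabets [15].

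Dynamic mode decomposition (DMD) treats nonlinear systems by regressing observables of the future on observables of the past [3,24]. With whitened observables, the rank-constrained problem is solved by a singular value decomposition (SVD) of a Koopman operator [25]. The result is a static map that must be given the whole past window at every step. Past-future information bottlenecks [18] are also static, and their solutions need not be realizable by a state-space system [5]. Shin, Lu, and Zavala [21] connected DMD and SID for linear models. They proved that an error-free regression of rank $n$ exists precisely when an error-free model of order $n$ does. They also proved that the two fitting problems are equivalent when the state sequence is not required to obey a recursion. This leaves open what the recursion costs when the fit is inexact, and whether the connection survives for nonlinear systems.

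This paper answers both questions for stationary finite-valued processes, allowing nonlinear state updates. We show that the excess logarithmic loss of a rank-$n$ regression bounds that of an explicit recursive model (Theorem 1). We then show that, for least-squares DMD, the first discarded singular value suffices for such a bound (Theorem 2). The proof uses an entropy balance for signed densities, so the negative probabilities created by truncation do no harm. Finally, we show that the memory of a recursive model can be exponentially larger than that of a static summary, and nearly as large as the rank (Proposition 3). We are not aware of earlier bounds of these forms for arbitrary processes. The results concern exact window probabilities; we do not study their estimation.

Section 2 formulates the problems and proves the two theorems. Section 3 treats a case with linear system matrices and summarizes the algorithm. Section 4 contains the case study.

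| Static description of the past | Recursive model | Excess loss per step | Result |
|---|---|---|---|
| Rank $n$, equal windows, excess log-loss $\varepsilon$ | $n-1$ real coordinates | $\le 2\varepsilon$ | Thm. 1 |
| Rank $n$, $\sigma_{n+1}\le\sigma$ for all windows | $4n\log_2(15n/\delta)$ bits | $\le 2\sqrt{2mn}\,\sigma\log\frac{13}{\sigma}+2\delta$ | Thm. 2 |
| $n$ values, losing at most $\iota$ at every horizon | $n$ hidden states | $\le\iota$ | Prop. 2 |
| $n$ values, $\iota\to0$ | $n/(4\log^3n)$ bits | can remain $\ge0.06$ | Prop. 3 |

*Table 1. Overview of the results.*

## 2 Unifying Results

We first fix notation. Let $\{y_k\}_{k\in\mathbb Z}$ be stationary with values in a set $\mathcal Y$ of size $m$. Logarithms are natural. Entropy, mutual information, and relative entropy are denoted by $H$, $I$, and $D(\cdot\|\cdot)$. For window lengths $r,s\ge1$, define

$$\mathbf y_k:=(y_k,\dots,y_{k+s-1}),\qquad \mathbf b_k:=(y_{k-r},\dots,y_{k-1}).$$

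Vectors and matrices indexed by windows are indexed only by windows of positive probability. We write

$$H_s:=H(y_0,\dots,y_{s-1}),\qquad h_s:=H(y_s\mid y_0,\dots,y_{s-1}).$$

Recall that $h_s\le H_s/s$, and that both decrease to the entropy rate $h=H(y_0\mid y_{-1},y_{-2},\dots)$.

### 2.1 Subspace Identification

We seek a *model* of the form

$$x_{k+1}=f(x_k,y_k),\qquad \widehat{\Pr}(y_k=a)=g(a\mid x_k),\tag{1}$$

where $x_0$ is fixed and each $g(\cdot\mid x)$ is a probability vector. Its loss is

$$L:=\limsup_{T\to\infty}\frac1T\sum_{k=0}^{T-1}\mathbb E[-\log g(y_k\mid x_k)].$$

The excess loss $L-h\ge0$ is the relative entropy rate between the process and the law generated by (1). One real number can encode an entire past, so the dimension of the state is not a restriction by itself. For this reason, each theorem concerns an explicit model and also has a version with finitely many states. A model with $N$ states uses $\log_2N$ bits.

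A *hidden Markov model* (HMM) with $n$ states consists of a probability vector $\pi$ and nonnegative $n\times n$ matrices $A_a$ whose sum is column-stochastic. Its law and its loss are

$$Q(a_1,\dots,a_j):=\mathbf 1^\top A_{a_j}\cdots A_{a_1}\pi,\qquad L(Q):=\limsup_{T\to\infty}\frac1T\mathbb E[-\log Q(y_0,\dots,y_{T-1})].$$

### 2.2 Dynamic Mode Decomposition

We use the indicators of all windows as observables. Under the logarithmic loss, rank-constrained DMD is the problem

$$\min_\Theta\ J(\Theta):=\mathbb E[-\log\Theta(\mathbf y_0\mid\mathbf b_0)]\quad\text{s.t.}\quad\Theta\text{ is column-stochastic},\ \ \operatorname{rank}\Theta\le n.\tag{2}$$

The best forecast of $\mathbf y_0$ from the entire past has loss $sh$. The excess loss of $\Theta$ is therefore

$$\varepsilon(\Theta):=J(\Theta)-sh\ge0.$$

For the squared loss we take $r=s$. Let $e(w)$ be the unit vector of the window $w$ divided by $\sqrt{\Pr(w)}$, and consider

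$$\min_\Theta\ \mathbb E\|e(\mathbf y_0)-\Theta e(\mathbf b_0)\|^2\quad\text{s.t.}\quad\operatorname{rank}\Theta\le n.\tag{3}$$

Up to a constant, the objective equals $\|\Theta-Z\|_F^2$, where

$$Z(w,b):=\frac{\Pr(\mathbf y_0=w,\ \mathbf b_0=b)}{\sqrt{\Pr(w)\Pr(b)}}.$$

Thus, (3) is solved by a truncated SVD of $Z$. This matrix represents the operator $u\mapsto\mathbb E[u(\mathbf b_0)\mid\mathbf y_0]$. We denote its singular values by $1=\sigma_1\ge\sigma_2\ge\cdots$, padded with zeros, and set $\tau:=(\sum_{i>n}\sigma_i^2)^{1/2}$.

**Remark 1.** Problem (3) is the regression of [21], with nonlinear observables and nonoverlapping windows. The quantity $\tau$ corresponds to the error in [21, Proposition 1(e)]. The overlapping windows of [21] appear in the shift matrix $S$ below.

### 2.3 Realization Theorems

We now present two theorems. The first builds a model from any feasible point of (2). The second builds a model from SVDs and bounds its loss by the singular values in (3).

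Let $\Theta$ be feasible for (2) with $J(\Theta)<\infty$, and let the columns of $P$ be a basis of its range. The probability vectors of the form $Px$ make up a polytope $\mathcal C$ of dimension at most $n-1$. Since $J(\Theta)<\infty$, the average of the columns of $\Theta$ is strictly positive. We take this average as $Px_0$.

Let $S(w'\mid w):=\Pr(\mathbf y_1=w'\mid\mathbf y_0=w)$ be the full-rank DMD matrix for a shift by one step. Obtain $S_a$ from $S$ by setting to zero the columns whose first symbol is not $a$. Define

$$g(a\mid x):=\mathbf 1^\top S_aPx,\qquad f(x,a)\in\operatorname*{arg\,max}_{x':\,Px'\in\mathcal C}\ (S_aPx)^\top\log(Px'),\tag{4}$$

with $0\log0=0$ and any fixed choice of maximizer. The forecast is linear in the state. The update shifts the predicted window and refits it by solving a convex problem.

**Theorem 1.** *Let $\{y_k\}$ be stationary and finite-valued, and let $\Theta$ be feasible for (2) with $J(\Theta)<\infty$.*

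*(a) Model (4) satisfies $L\le h_s+\varepsilon(\Theta)$. In particular, $L-h\le2\varepsilon(\Theta)$ if $r\le s$, and $L-h\le\varepsilon(\Theta)$ if the process is Markov of order $s$.*

*(b) For every $\delta\in(0,1)$, there is a model with at most $(4/\delta)^{n-1}$ states such that $L\le h_s+\varepsilon(\Theta)-\log(1-\delta)$.*

*(c) Suppose that $\Theta$ solves (2). For every HMM $Q$ with $n$ states, $\varepsilon(\Theta)\le s(L(Q)-h)+(s/r)\log n$, and model (4) satisfies*

$$L\le L(Q)+s\,(L(Q)-h)+\Big(\frac1s+\frac sr\Big)\log n.$$

*Proof of (a).* Let $q$ be a probability vector and let $c^*$ maximize $q^\top\log c$ over $\mathcal C$. Since $\mathcal C$ contains a positive vector, $c^*$ is positive on the support of $q$. Differentiating along the segment from $c^*$ to $c\in\mathcal C$ gives

$$\sum_{w:\,q(w)>0}q(w)\frac{c(w)}{c^*(w)}\le1.$$

Let $p$ be a probability vector whose support lies in the supports of $q$ and $c$. Jensen's inequality gives $\sum_wp\log\frac{qc}{c^*p}\le0$. Equivalently,

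$$\sum_wp(w)\log\frac{q(w)}{c^*(w)}\le D(p\|c).\tag{5}$$

Put $c_k:=Px_k$, $V_k:=\mathbb E[-\log c_k(\mathbf y_k)]\ge0$, and $\ell_k:=\mathbb E[-\log g(y_k\mid x_k)]$. We have $V_0<\infty$. Suppose that $V_k<\infty$. Then $q_{k+1}:=S_{y_k}c_k/g(y_k\mid x_k)$ is almost surely a well-defined probability vector. The pair $(y_k,\mathbf y_{k+1})$ determines $\mathbf y_k$, so

$$g(y_k\mid x_k)\,q_{k+1}(\mathbf y_{k+1})=S(\mathbf y_{k+1}\mid\mathbf y_k)\,c_k(\mathbf y_k).$$

Taking logarithms and expectations yields

$$\ell_k+\mathbb E[-\log q_{k+1}(\mathbf y_{k+1})]=h_s+V_k.\tag{6}$$

Let $p$ be the law of $\mathbf y_{k+1}$ given all outputs up to time $k$. These outputs determine $q_{k+1}$, $c_{k+1}$, and $\Theta(\cdot\mid\mathbf b_{k+1})$. We use these three vectors as $q$, $c^*$, and $c$ in (5). The support conditions hold almost surely, because (6) and $J(\Theta)$ are finite. The right-hand side of (5) has expectation $J(\Theta)-sh$. Hence

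$$V_{k+1}\le\mathbb E[-\log q_{k+1}(\mathbf y_{k+1})]+\varepsilon(\Theta)<\infty.\tag{7}$$

Combining (6) and (7) gives $\ell_k\le h_s+\varepsilon(\Theta)+V_k-V_{k+1}$. Averaging over $k$ proves the first claim.

If $r\le s$, then

$$J(\Theta)\ge H(\mathbf y_0\mid\mathbf b_0)=\sum_{j=r}^{r+s-1}h_j\ge h_s+(s-1)h,$$

so $h_s-h\le\varepsilon(\Theta)$. In the Markov case, $h_s=h$. ∎

*Proof of (b).* Let $d:=\dim\mathcal C$; the case $d=0$ is immediate. We work in the affine hull of $\mathcal C$. The function $z\mapsto\operatorname{vol}(\mathcal C\cap(2z-\mathcal C))$ vanishes outside $\mathcal C$ and has integral $2^{-d}\operatorname{vol}(\mathcal C)^2$. We can therefore place the origin in $\mathcal C$ so that $\mathcal S:=\mathcal C\cap(-\mathcal C)$ has volume at least $2^{-d}\operatorname{vol}(\mathcal C)$.

Choose a maximal set $\mathcal N\subset(1-\delta)\mathcal C$ for which the sets $c'+(\delta/2)\mathcal S$, $c'\in\mathcal N$, are disjoint. These sets lie in $\mathcal C$, so $|\mathcal N|\le(4/\delta)^d$. By maximality, for each $c\in\mathcal C$ there are $c'\in\mathcal N$ and $c''\in\mathcal S$ with $c'=(1-\delta)c+\delta c''$. This convex combination does not depend on the origin. As probability vectors, we thus have $c'\ge(1-\delta)c$ entrywise.

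Round the initial state and every update of (4) to such a point $c'$. This adds at most $-\log(1-\delta)$ to the right-hand side of (7), and the proof of (a) applies. ∎

*Proof of (c).* We may assume that $L(Q)<\infty$. Let $\bar Q$ be the same HMM with a uniform initial state, and put $\alpha_j:=\mathbb E[-\log\bar Q(y_0,\dots,y_{j-1})]$. For all words $w,w'$ we have $Q(ww')\le Q(w)\,n\bar Q(w')$. Splitting long words into blocks of length $j$ gives

$$\alpha_j\le jL(Q)+\log n.$$

Let $K:=\lfloor r/s\rfloor+1$. The increments $\alpha_{(i+1)s}-\alpha_{is}$, $0\le i<K$, sum to $\alpha_{Ks}$. One of them is therefore at most $sL(Q)+(s/r)\log n$. This increment is the loss of predicting $\mathbf y_0$ by $\bar Q$ from the last $is\le r$ outputs.

Every such prediction is a mixture of $n$ fixed laws, so the prediction matrix has rank at most $n$. Move any mass that it places on impossible windows to one fixed possible window. This increases neither the rank nor the loss, and it gives a feasible point of (2). The first claim follows. The second follows from (a) and $h_s\le H_s/s\le\alpha_s/s\le L(Q)+(\log n)/s$. ∎

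The number of states in (b) does not depend on $m$, $r$, or $s$. The bound $L\le h_s+\varepsilon(\Theta)$ is an equality for Markov chains with $n=r=s=1$.

**Remark 2.** Inequality (5) is a form of the four-point property of Csiszár and Tusnády [6]. Boyen and Koller [4] analyzed filters that alternate conditioning and projection, with bounds that involve a mixing rate. Liu and Moitra [17] used relative-entropy projections to stop errors from compounding when a law of exactly low rank is learned from conditional queries. Theorem 1 applies a projection of this type to arbitrary processes and bounds the loss by the regression objective. The term $(\log n)/s$ is familiar from [20].

We turn to the squared loss. For $0\le t\le s$, split a block into $B_t:=(y_0,\dots,y_{t-1})$ and $F_t:=(y_t,\dots,y_{s-1})$. Define

$$\mathcal K_t:L^2(B_t)\to L^2(F_t),\qquad\mathcal K_tu:=\mathbb E[u\mid F_t].$$

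Let $u_{t,i}$ and $v_{t,i}$ be its leading $\min\{n,\operatorname{rank}\mathcal K_t\}$ pairs of orthonormal singular functions, chosen so that $u_{t,1}=v_{t,1}=1$. Let $v_t$ be the vector of the functions $v_{t,i}$, and let $\Pi_t$ be the orthogonal projector onto their span. Put $\Pi_t^\perp:=I-\Pi_t$. By stationarity, $\mathcal K_t$ is a compression of the operator represented by $Z$. Hence

$$\|\Pi_t^\perp\mathcal K_t\|\le\sigma_{n+1},\qquad\|\Pi_t^\perp\mathcal K_t\|_F\le\tau.\tag{8}$$

Starting from $x_0:=1$, we fit the updates and forecasts by least squares:

$$x_{t+1}:=\mathbb E[v_{t+1}(F_{t+1})\mid x_t,y_t],\qquad g_t(a\mid x):=\Pr(y_t=a\mid x_t=x),\qquad0\le t<s.\tag{9}$$

The maps are defined arbitrarily at arguments of probability zero, and they are repeated every $s$ steps. This is a model of the form (1). Its state consists of at most $n$ real coordinates and a counter modulo $s$, and its loss is $L=\frac1s\sum_{t<s}H(y_t\mid x_t)$. Define

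$$\eta(\sigma):=\sqrt{2mn}\ \sigma\log(13/\sigma),\qquad\eta(0):=0.$$

**Theorem 2.** *Let $\{y_k\}$ be stationary with $m$ output values.*

*(a) Model (9) satisfies $L\le H_s/s+4\tau$.*

*(b) Model (9) satisfies $L\le H_s/s+\eta(\sigma_{n+1})$.*

*(c) Suppose that $\sigma_{n+1}\le\sigma\le1$ for every $s$. For every $\delta\in(0,1]$, there is a model with at most $(15n/\delta)^{4n}$ states such that*

$$L-h\le2\eta(\sigma)+2\delta.$$

Parts (b) and (c) place no restriction on the number of small singular values, so $\tau$ may be large. Their proofs use the entropy of the truncated densities $x^\top v_t$, which can take negative values. Let $\phi(\xi):=\xi\log|\xi|$ with $\phi(0):=0$. For a fixed vector $x$, put

$$\psi_t(x):=\mathbb E\,\phi\big(x^\top v_t(F_t)\big).$$

Appendix A proves the following estimate. If $\mathbb EX=\mathbb EX'$, $\mathbb E(X-X')^2\le\Delta^2$, and $\mathbb EX^2+\mathbb EX'^2\le M^2$, where $0<\Delta\le M$, then

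$$|\mathbb E\phi(X)-\mathbb E\phi(X')|\le\Delta\log(13M/\Delta).\tag{10}$$

The next proposition states that every recursion obeys an approximate entropy balance.

**Proposition 1.** *Let $\sigma_{n+1}\le\sigma\le1$ and $0\le t<s$. Let $z_t$ be any function of $B_t$, and put*

$$\bar x_t:=\mathbb E[v_t(F_t)\mid z_t],\qquad\tilde x_{t+1}:=\mathbb E[v_{t+1}(F_{t+1})\mid z_t,y_t].$$

*Then*

$$\big|H(y_t\mid z_t)-H(y_t\mid F_{t+1})+\mathbb E\psi_t(\bar x_t)-\mathbb E\psi_{t+1}(\tilde x_{t+1})\big|\le\eta(\sigma).\tag{11}$$

*Proof.* Let $\gamma_z(w):=\Pr(F_t=w\mid z_t=z)/\Pr(F_t=w)$, and write $1_a$ for the indicator of $\{y_t=a\}$. Define $T_a:L^2(F_t)\to L^2(F_{t+1})$ by $T_a\gamma:=\mathbb E[1_a\gamma\mid F_{t+1}]$. Explicitly,

$$(T_a\gamma)(w)=\Pr(y_t=a\mid F_{t+1}=w)\,\gamma(a,w).$$

We compare truncation before and after the observation of $a$:

$$G_{z,a}:=T_a\Pi_t\gamma_z,\qquad G'_{z,a}:=\Pi_{t+1}T_a\gamma_z.$$

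With $\bar x_t$ and $\tilde x_{t+1}$ evaluated at $z$ and $(z,a)$, we have

$$\Pi_t\gamma_z=\bar x_t^\top v_t,\qquad G'_{z,a}=\Pr(y_t=a\mid z)\ \tilde x_{t+1}^\top v_{t+1}.$$

Draw $z$ from the law of $z_t$, $a$ uniformly from $\mathcal Y$, and $w$ from the law of $F_{t+1}$, all independently. Set $X:=mG_{z,a}(w)$ and $X':=mG'_{z,a}(w)$. The projectors preserve constants, so $\mathbb EX=\mathbb EX'=1$. Expanding the logarithms gives

$$\begin{aligned}\mathbb E\phi(X)&=\log m+\mathbb E\psi_t(\bar x_t)-H(y_t\mid F_{t+1}),\\ \mathbb E\phi(X')&=\log m+\mathbb E\psi_{t+1}(\tilde x_{t+1})-H(y_t\mid z_t).\end{aligned}$$

The first line uses that the average of $\Pi_t\gamma_z$ over $z$ is the constant $1$. The second uses that $\tilde x_{t+1}^\top v_{t+1}$ has mean $1$ in $w$. The left-hand side of (11) is thus $|\mathbb E\phi(X)-\mathbb E\phi(X')|$.

Since $\sum_a\|T_a\gamma\|^2\le\|\gamma\|^2$, Jensen's inequality gives

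$$\mathbb EX^2\le m\,\mathbb E\|\bar x_t\|^2\le mn,\qquad\mathbb EX'^2\le m\,\mathbb E\|\tilde x_{t+1}\|^2\le mn.$$

To bound $X-X'$, we use the orthogonal decomposition

$$G_{z,a}-G'_{z,a}=\Pi_{t+1}^\perp T_a\Pi_t\gamma_z-\Pi_{t+1}T_a\Pi_t^\perp\gamma_z.$$

For the first term, put $\xi_i(z):=\mathbb E[u_{t,i}\mid z]$. The singular function relations give $\Pi_t\gamma_z=\sum_i\xi_i(z)\mathcal K_tu_{t,i}$. Jensen's inequality gives $\mathbb E[\xi\xi^\top]\preceq I$. The tower property gives $T_a\mathcal K_tu=\mathcal K_{t+1}(1_au)$. By (8),

$$\sum_a\mathbb E_z\|\Pi_{t+1}^\perp T_a\Pi_t\gamma_z\|^2\le\sum_{a,i}\|\Pi_{t+1}^\perp\mathcal K_{t+1}(1_au_{t,i})\|^2\le\sigma^2\sum_{a,i}\|1_au_{t,i}\|^2\le n\sigma^2.$$

For the second term, the coefficient of $v_{t+1,i}$ is

$$\langle\gamma_z,\Pi_t^\perp(1_av_{t+1,i})\rangle=\mathbb E[\Pi_t^\perp(1_av_{t+1,i})\mid z].$$

Since $z_t$ is a function of $B_t$, its second moment is at most $\|\mathcal K_t^*\Pi_t^\perp(1_av_{t+1,i})\|^2\le\sigma^2\|1_av_{t+1,i}\|^2$. Summing over $a$ and $i$ again gives at most $n\sigma^2$.

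It follows that $\mathbb E(X-X')^2\le2mn\sigma^2$. If $\sigma=0$, then $X=X'$. Otherwise, apply (10) with $M=\sqrt{2mn}$ and $\Delta=\sigma M$. ∎

*Proof of Theorem 2(a).* Summing $H(F_t\mid x_t)=H(y_t\mid x_t)+H(F_{t+1}\mid x_t,y_t)$ over $t$ gives

$$sL-H_s=\sum_{t<s}\big[H(F_{t+1}\mid x_{t+1})-H(F_{t+1}\mid x_t,y_t)\big].\tag{12}$$

Fix $t$, and let $\gamma$ be the density of $F_{t+1}$ given $(x_t,y_t)$, relative to the marginal law of $F_{t+1}$. Then $\Pi_{t+1}\gamma=x_{t+1}^\top v_{t+1}$. Jensen's inequality and (8) give

$$\mathbb E\|\Pi_{t+1}^\perp\gamma\|^2\le\|\Pi_{t+1}^\perp\mathcal K_{t+1}\|_F^2\le\tau^2.$$

For $\kappa>0$, the function $c:=\max\{\Pi_{t+1}\gamma,0\}+\kappa$ is determined by $x_{t+1}$. Since $\gamma\ge0$, we have $\mathbb E\|\gamma-c\|^2\le(\tau+\kappa)^2$. Now use $c/\langle c,1\rangle$ as a density for predicting $F_{t+1}$ from $x_{t+1}$, and apply $\log\xi\le\xi-1$ twice. The $t$th term of (12) is then at most

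$$\mathbb E\big\langle\gamma\log(\gamma/c)-\gamma+c,\,1\big\rangle\le\mathbb E\big\langle(\gamma-c)^2/c,\,1\big\rangle\le(\tau+\kappa)^2/\kappa.$$

The infimum over $\kappa$ is $4\tau$. ∎

*Proof of Theorem 2(b).* Apply Proposition 1 with $z_t=x_t$. By (9) and the tower property, $\tilde x_{t+1}=x_{t+1}=\bar x_{t+1}$, so the terms $\mathbb E\psi_t$ telescope. They vanish at $t=0$ and $t=s$, where $v_t=1$. The chain rule gives $\sum_{t<s}H(y_t\mid F_{t+1})=H_s$. Therefore, $sL\le H_s+s\,\eta(\sigma_{n+1})$. ∎

*Proof of Theorem 2(c).* All vectors $x$ below have first coordinate $1$. Apply (10) to $X=x^\top v_t$ and $X'=1$, with $\Delta=\|x\|$ and $M=\sqrt2\|x\|$. This gives

$$|\psi_t(x)|\le3\|x\|.\tag{13}$$

Set $s:=\lceil3\sqrt n/\delta\rceil$. We first compare $H_s/s$ with $h$. Apply Proposition 1 in a block of length $T>s$, with $z_t=B_t$, and sum over $t<s$. By (13) and $\mathbb E\|\bar x_s\|^2\le n$,

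$$H_s-(H_T-H_{T-s})\le3\sqrt n+s\,\eta(\sigma).$$

As $T\to\infty$, the difference $H_T-H_{T-s}$ tends to $sh$. Hence

$$H_s/s\le h+\eta(\sigma)+\delta.\tag{14}$$

We next quantize (9) in blocks of length $s$. Put $R:=12n/\delta$ and $d:=\delta^2/(76R)$. The usual packing bound gives a partition of $\{x:x_1=1,\ \|x\|\le R\}$ into at most $(1+4R/d)^{n-1}$ cells of diameter at most $d$. Add one cell for $\|x\|>R$. Let $z_0$ be constant, let $z_{t+1}$ be the cell that contains $\tilde x_{t+1}$, and forecast with $\Pr(y_t=\cdot\mid z_t)$. This is a deterministic recursion, and $\bar x_{t+1}=\mathbb E[\tilde x_{t+1}\mid z_{t+1}]$.

On a bounded cell, $\|\tilde x_{t+1}-\bar x_{t+1}\|\le d$ and both vectors have norm at most $R$. By (10) and $\log\xi\le\sqrt\xi$,

$$|\psi_{t+1}(\tilde x_{t+1})-\psi_{t+1}(\bar x_{t+1})|\le d\log(13\sqrt2R/d)\le\sqrt{19Rd}=\delta/2.$$

By (13) and Jensen's inequality, the unbounded cell contributes at most

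$$6\,\mathbb E\big[\|\tilde x_{t+1}\|\,;\,\|\tilde x_{t+1}\|>R\big]\le6n/R=\delta/2$$

to the expectation of this difference. Summing (11) therefore gives $L\le H_s/s+\eta(\sigma)+\delta$. Together with (14), this proves the loss bound.

Finally, $1+4R/d\le(15n/\delta)^4$ and $s\le4n/\delta$. Including the counter, the number of states is at most $2s(15n/\delta)^{4(n-1)}\le(15n/\delta)^{4n}$. ∎

**Remark 3.** Fitting each update to the states produced by the earlier updates, as in (9), is the forward training of predictive state inference machines [22]. Theorem 2 supplies features for which this procedure is provably close to the optimal predictor. As in the Adamjan–Arov–Krein theorem [1], only $\sigma_{n+1}$ enters parts (b) and (c). In contrast to that theorem, the model is nonlinear, and we do not claim that the bound is sharp.

## 3 Nonlinear SID-DMD Algorithm

We now collect the constructions into one procedure. We first treat a case in which the state can be propagated by system matrices, as in [21].

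### 3.1 Estimation of System Matrices

Suppose that the past is summarized by $\zeta_k:=\zeta(\mathbf b_k)$, which takes $n$ values with positive probability. Predicting $\mathbf y_0$ by its law given $\zeta_0$ is feasible for (2). The excess loss of this predictor is

$$\varepsilon_s=I\big((y_k)_{k<0};\mathbf y_0\mid\zeta_0\big).$$

Following [21, Proposition 2], we regress the next output and state on the current state. With indicator observables, this gives

$$A_a(i',i):=\Pr(y_0=a,\ \zeta_1=i'\mid\zeta_0=i).\tag{15}$$

**Proposition 2.** *Let $\iota:=\sup_s\varepsilon_s$. The HMM $Q$ with matrices (15), started from the law of $\zeta_0$, satisfies $L(Q)-h\le\iota$.*

*Proof.* Let $Q(\cdot\mid i)$ be the law of the HMM started from state $i$, and put

$$d_T:=\mathbb E\log\frac{\Pr(y_0,\dots,y_{T-1}\mid\zeta_0)}{Q(y_0,\dots,y_{T-1}\mid\zeta_0)},\qquad d_0=0.$$

Let $F:=(y_1,\dots,y_T)$. Compare the true law of $(\zeta_0,y_0,\zeta_1,F)$ with the law $\Pr(i,a,i')\,Q(w\mid i')$. By the chain rule and stationarity, their relative entropy is

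$$I(\zeta_0,y_0;F\mid\zeta_1)+d_T\le\iota+d_T.$$

Summing out $\zeta_1$ cannot increase relative entropy, and by (15) it yields $d_{T+1}$. Thus $d_T\le T\iota$. Summing out $\zeta_0$ then gives $\mathbb E[-\log Q(y_0,\dots,y_{T-1})]\le H_T+T\iota$. ∎

A related information bound for latent simulation of Markov processes appears in [7]. Note that an HMM with $n$ states is not a model (1) with $n$ states, because its filter stores a probability vector. Section 4 shows that this difference cannot be removed.

### 3.2 Summary of the Algorithm

Algorithm 1 lists the three alternatives. Problem (2) is nonconvex, but parts (a) and (b) of Theorem 1 hold at every feasible point of finite loss. They therefore apply to the output of a local solver.

> **Algorithm 1. Nonlinear SID-DMD**
>
> *Input:* the rank $n$, the window lengths, and the window probabilities.
>
> **(a) Logarithmic regression**
> 1. Find a feasible $\Theta$ for (2) with finite loss, and a basis $P$ of its range.
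> 2. Form the shift matrices $S_a$ and return model (4).
>
> **(b) Least-squares regression**
> 1. For $t=0,\dots,s$, compute $v_t$ from a truncated SVD of $\mathcal K_t$.
> 2. For $t=0,\dots,s-1$ in order, compute the conditional means in (9).
> 3. Return the periodic model (9).
>
> **(c) Finite summary**
> 1. Given a summary $\zeta$ with $n$ values, return the matrices (15).

The matrices can have up to $m^s$ rows. A record of length $\ell$, repeated periodically with a uniformly random phase, is a stationary process with at most $\ell$ windows of each length. For this process, parts (a) and (b) of Theorem 2 are in-sample guarantees that involve matrices of size at most $\ell\times\ell$.

## 4 Case Study

We study a synthetic video in which each frame has $n$ binary pixels, so $m=2^n$. One pixel $j_k$ is marked. At each step, the mark is redrawn uniformly with probability $\lambda:=(\log n)^{-3}$ and otherwise stays in place. The marked pixel is lit with probability $3/4$, and every other pixel with probability $1/2$. All pixels in all frames are independent given the marks. We consider the stationary version of this process.

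**Proposition 3.** *The following holds for all sufficiently large $n$.*

*(a) For every $\delta\in(0,1/2]$, there is a model with at most $(4/\delta)^{n-1}$ states and $L-h\le2\delta$.*

*(b) There is a summary of the past with at most $n$ values for which $\iota=O(1/\log n)$.*

*(c) Every model with at most $n/(4\log^3n)$ bits of state has $L-h\ge0.06$.*

*Proof of (a).* The process is an HMM with $n$ states, so Theorem 1(c) applies with $L(Q)=h$. With $r=s^2$, a solution of (2) has $\varepsilon(\Theta)\le(\log n)/s$. Apply Theorem 1(b) with $s$ large, and use $h_s\to h$ and $-\log(1-\delta)<2\delta$. ∎

*Proof of (b).* Let $r:=\lceil64\log n\rceil$, and let $\zeta_0$ be a pixel that is lit most often in the last $r$ frames. The mark stays fixed from time $-r$ to time $0$ with probability at least $1-r\lambda$. Hoeffding's inequality with threshold $5/8$ then gives

$$\Pr(\zeta_0\ne j_0)\le r\lambda+ne^{-r/32}=O(1/\log^2n).$$

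The past and the future are independent given $j_0$, so $\iota\le H(j_0\mid\zeta_0)$. By Fano's inequality, this is $O(1/\log n)$. ∎

*Proof of (c).* We adapt the hide-and-seek argument of Shamir [19]. Consider a model with $N$ states, and let $\chi_j=\pm1$ indicate whether pixel $j$ is lit. Given the mark $j$, a frame has density $1+\chi_j/2$ relative to the uniform law. Let $\pi$ be the law of $j_k$ given $x_k$. Bounding relative entropy by the chi-square divergence gives

$$H(y_k\mid x_k)\ge n\log2-\tfrac14\mathbb E\|\pi\|^2\ge n\log2-\tfrac14\mathbb E\max_j\pi_j.\tag{16}$$

The last expectation is the success probability of the best guess of $j_k$ from $x_k$.

Let $k-t$ be the last time in $\{1,\dots,k\}$ at which the mark was redrawn, with $t=k$ if there is none. Then $\mathbb Et\le1/\lambda$. Given $t$, the current mark is uniform and independent of $x_{k-t}$. Let $\nu_j$ be the law of $(x_{k-t},\dots,x_k)$ given $t$ and the mark $j$. Let $\nu_0$ be the corresponding law when the last $t$ frames are uniform.

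For a transition $x\to x'$, put $\mu_j:=\mathbb E_0[\chi_j\mid x,x']$, where $\mathbb E_0$ refers to a uniform frame. The likelihood ratio of this transition under $\nu_j$ and $\nu_0$ is $1+\mu_j/2$. Pinsker's inequality and the independence of the pixels give

$$\tfrac12\sum_j\mathbb E_0[\mu_j^2\mid x]\le\sum_jI(\chi_j;x'\mid x)\le\log N.$$

Moreover, $\mathbb E_0[\mu_j\mid x]=0$, and $-\log(1+\xi)\le-\xi+\xi^2$ for $|\xi|\le1/2$. The chain rule therefore gives

$$\frac1n\sum_jD(\nu_0\|\nu_j)\le\frac{t\log N}{2n}.$$

Under $\nu_0$, any guess of a uniform mark succeeds with probability $1/n$. Pinsker's and Jensen's inequalities now yield

$$\mathbb E\max_j\pi_j\le\frac1n+\frac12\sqrt{\frac{\log N}{n\lambda}}.\tag{17}$$

A frame has entropy at most $n\log2-0.13$ given its mark. The marks have entropy rate at most $\lambda\log(en/\lambda)$. The sum of these two quantities bounds $h$. Combining this with (16) and (17), we obtain

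$$L-h\ge0.13-\lambda\log\frac{en}{\lambda}-\frac1{4n}-\frac18\sqrt{\frac{\log N}{n\lambda}}.$$

If $\log N\le n\lambda/4$, the right-hand side is at least $0.13-1/16-o(1)$, which exceeds $0.06$ for large $n$. ∎

In this example, $\log_2n$ bits retain almost all the information that the past holds about the future, but no recursion with comparable memory predicts well. The size of a static summary therefore gives no polynomial bound on the memory of a recursive model. The rank of the regression does give such a bound. At fixed accuracy, the $O(n)$ bits of Theorem 1(b) are optimal up to a factor of order $\log^3n$.

## 5 Conclusions

We have shown that, for stationary finite-valued processes, rank-constrained DMD with a complete delay dictionary yields recursive nonlinear state-space models. Their losses are bounded by the excess logarithmic loss of the regression, or by its first discarded singular value, together with explicit window terms. Open questions include finite-sample bounds with restricted dictionaries, the best dependence on $m$ and $n$ in Theorem 2, and the order needed when the state update must be linear.

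## Appendix A. Proof of (10)

For $\kappa>0$, put $\phi_\kappa(\xi):=\phi(\xi)-(1+\log\kappa)\xi$. Since $\mathbb EX=\mathbb EX'$, we may replace $\phi$ by $\phi_\kappa$ in (10). The function $\phi_\kappa$ is locally absolutely continuous, with derivative $\log(|\xi|/\kappa)$. The negative part of this derivative has integral $2\kappa$ over $\mathbb R$. With $W:=\max\{|X|,|X'|\}$, it follows that

$$|\phi_\kappa(X)-\phi_\kappa(X')|\le|X-X'|\log(e+W/\kappa)+2\kappa.$$

The function $\xi\mapsto\log^2(e+\xi)$ is increasing and concave on $[0,\infty)$, and $\mathbb EW\le M$. The Cauchy–Schwarz and Jensen inequalities therefore give

$$|\mathbb E\phi(X)-\mathbb E\phi(X')|\le\Delta\log(e+M/\kappa)+2\kappa.$$

Take $\kappa=\Delta/2$. Since $\Delta\le M$, the right-hand side is at most $\Delta\log\big(e(e+2)M/\Delta\big)$. Finally, $e(e+2)<13$. ∎
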